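\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{\Gamma}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}_{\eta}}

\begin{document}

\title{A Short Proof of Convergence for Low-Rank\\ Matrix Completion with Pairwise Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pairwise penalties let a low-rank matrix completion model exploit similarities between latent features. Ji, Tan, Xu and Chi proposed an ADMM algorithm, LLFMC, for a large class of non-convex penalties. Their main theorem states that its steps are square summable and that, for semi-algebraic penalties, its iterates have finite length and converge to a stationary point. We give a short proof that treats the exact and inexact algorithms together. It uses no auxiliary Lyapunov function and no monotonicity. Instead, we bound the sum of all remaining squared steps by a power, larger than one, of the current step. The same estimates show that the boundedness of the iterates, originally an assumption, holds automatically for a large penalty parameter. We also give a direct proof of the accompanying statistical error bound, in a sharper form.
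\end{abstract}

\section{Introduction}

Low-rank matrix completion estimates a matrix $\bM\in\mathbb{R}^{n\times m}$, observed on an index set $\Omega$, by a product $\bX\bY^T$ with $\bX\in\mathbb{R}^{n\times d}$ and $\bY\in\mathbb{R}^{m\times d}$. The usual loss is
\begin{align}\label{eq:f}
f(\bX,\bY)=\frac12\|\Psi_\Omega(\bM-\bX\bY^T)\|^2+\frac{\alpha}{2}\big(\|\bX\|^2+\|\bY\|^2\big),
\end{align}
where $\alpha>0$ and $\Psi_\Omega$ sets the entries outside $\Omega$ to zero. The rows $\mathbf{x}_i$ of $\bX$ and $\mathbf{y}_j$ of $\bY$ are the latent features. To draw similar features together, Ji, Tan, Xu and Chi~\cite{JTXC} study the problem
\begin{align}\label{eq:problem}
\min_{\bX,\bY}\; f(\bX,\bY)+\sum_{i<j}w_{ij}\,p(\|\mathbf{x}_i-\mathbf{x}_j\|,\gamma_X)+\sum_{i<j}u_{ij}\,p(\|\mathbf{y}_i-\mathbf{y}_j\|,\gamma_Y),
\end{align}
with weights $w_{ij},u_{ij}\ge0$ and a possibly non-convex penalty $p$. They solve it by a variant of the alternating direction method of multipliers (ADMM), called LLFMC. Their main result is its convergence, with exact subproblem solutions in~\cite[Theorem~1]{JTXC} and inexact ones in~\cite[Theorem~2]{JTXC}.

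Such results are usually proved by the Kurdyka--{\L}ojasiewicz (K\L) scheme of~\cite{ABS,BST}, which needs a quantity that decreases at every iteration. The descent estimate for the augmented Lagrangian of LLFMC has two terms of the wrong sign, one from the previous step and one from the inexact solver. The first is commonly handled by adding the previous iterate as a new variable, as in~\cite{JTXC} and, for a closely related splitting method, in Bo\c{t}, Csetnek and Nguyen~\cite{BCN}. For the second, Sun, Jiang, Cheng and Zhu~\cite{SJCZ} add a variable that stores the future errors, while Hu and Liu~\cite{HL} and Xu, Li and Pong~\cite{XLP} work with a decreasing surrogate sequence. The recent ADMM analysis of Lin, Yang, Chen and Ma~\cite{LYCM} also uses an augmented Lyapunov function. These frameworks cover many algorithms, but LLFMC can be analyzed with less.

\subsection{Our contributions}

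First, we prove both convergence theorems of~\cite{JTXC} by one argument that does not restore monotonicity. Let $b_k$ be the total length of the last two steps in $(\bX,\bY)$ \emph{plus the solver tolerances of those steps}. Let $L_k$ be the value of the augmented Lagrangian, $L_*$ its limit, and $\tau_k$ the tolerance. Summing the descent estimate gives
\begin{align}\label{eq:tail}
\sum_{j\ge k}b_j^2\le C\Big(|L_k-L_*|+b_k^2+\sum_{j\ge k}\tau_j^2\Big).
\end{align}
Each term on the right is $O(b_k^r)$ for some $r>1$. For the first, this is the {\L}ojasiewicz inequality for the augmented Lagrangian itself. For the third, it holds because the tolerance is part of $b_k$. A single telescoping sum then gives $\sum_k b_k<\infty$.

Several parts of the earlier proofs are therefore not needed: the lifted function or surrogate sequence, the sufficient-descent estimate for the non-smooth block, the separate treatment of the inexact algorithm, and the final recursion between steps with shifted indices. The only substantial result we cite is the {\L}ojasiewicz inequality for semi-algebraic functions~\cite{BDL}, on which the earlier proofs also rest.

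Several ingredients are known. Bounding the multipliers through the optimality condition of the smooth block is standard for non-convex ADMM~\cite{LP,HLR,WYZ} and is also done in~\cite{JTXC}. Deducing finite length from a bound on the remaining dissipation is a device from evolution equations; see Feireisl and Simondon~\cite{FS} and Huang and Tak\'a\v{c}~\cite{HT}. The telescoping sum is Dini's argument on the tails of a series~\cite{Knopp}. Our contribution is the reduction of LLFMC to that argument, through a choice of $b_k$ that absorbs both terms of the wrong sign.

Second, we record three supplements, none of which the main proof uses. We show that the boundedness assumption of~\cite{JTXC} can be dropped. We allow any non-increasing summable tolerance. Finally, we prove the statistical guarantee~\cite[Theorem~3]{JTXC} from one exponential moment, without the oracle inequality of~\cite{Soni} that the original proof quotes.

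\subsection{Organization of the paper and notations}

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:algorithm} recalls the algorithm and states the convergence results. Section~\ref{sec:stat} states the statistical bound, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices, and Appendix~\ref{app:main} contains the whole proof of the main theorem.

\noindent{\bf Notations:} For a vector, a matrix or a tuple of matrices, $\|\cdot\|$ is the Euclidean norm of all its entries, $\langle\cdot,\cdot\rangle$ is the associated inner product, and $\|\cdot\|_\infty$ is the largest absolute entry. For any sequence we write $\Delta\bZ^k=\bZ^k-\bZ^{k-1}$. The limiting subdifferential of $F$ is $\partial F$, and a point is stationary if $\mathbf{0}\in\partial F$ there. We use three basic facts~\cite[Chapters~8 and~10]{RW}: minimizers are stationary; $\partial(F+h)=\partial F+\nabla h$ for $h$ of class $C^1$; and $\partial F$ has a closed graph if $F$ is continuous.

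\section{Optimization Framework}\label{sec:framework}

The penalties admitted in~\cite{JTXC} are the following. They include the $\ell_1$, squared, MCP, SCAD and M-type penalties.

\begin{assumption}\label{as:p}
The function $p(\cdot,\gamma)$ is real-valued and non-negative on $[0,\infty)$. Moreover, there is $\varsigma_0\ge0$ such that $\mathbf{u}\mapsto\varsigma\|\mathbf{u}-\mathbf{v}\|^2+p(\|\mathbf{u}\|,\gamma)$ is strongly convex on $\mathbb{R}^d$ for all $\varsigma>\varsigma_0$ and all $\mathbf{v}$.
\end{assumption}

The positive weights define two graphs, with edge sets $\varepsilon_X$ and $\varepsilon_Y$. Let $\bE_x$ and $\bE_y$ be their incidence matrices, which have one column $\mathbf{e}_i-\mathbf{e}_j$ for each edge $(i,j)$. Introduce matrices $\mathbf{P}$ and $\mathbf{Q}$ whose columns $\mathbf{p}_l$ and $\mathbf{q}_l$ stand for the feature differences along the edges, with multipliers $\mathbf{\Lambda}$ and $\mathbf{V}$. We group the variables as
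\[
\bR=(\mathbf{P},\mathbf{Q}),\qquad \bZ=(\bX,\bY),\qquad \bG=(\mathbf{\Lambda},\mathbf{V}),\qquad \bU=(\bR,\bZ,\bG),
\]
and set
\[
\cA\bZ=(\bX^T\bE_x,\bY^T\bE_y),\qquad
g(\bR)=\sum_{l\in\varepsilon_X}w_l\,p(\|\mathbf{p}_l\|,\gamma_X)+\sum_{l\in\varepsilon_Y}u_l\,p(\|\mathbf{q}_l\|,\gamma_Y).
\]
Problem~\eqref{eq:problem} asks to minimize $f(\bZ)+g(\bR)$ subject to $\bR=\cA\bZ$. Its augmented Lagrangian is
\begin{align}\label{eq:L}
\cL(\bR,\bZ,\bG)=f(\bZ)+g(\bR)+\langle\bG,\bR-\cA\bZ\rangle+\frac{\eta}{2}\|\bR-\cA\bZ\|^2 .
\end{align}
A finite convex function is continuous, so Assumption~\ref{as:p} makes $g$ continuous and non-negative. This is all that we use from it.

\section{Algorithm and Convergence}\label{sec:algorithm}

LLFMC~\cite{JTXC} has two steps.
\begin{enumerate}
\item {\bf Step 1.} Set edge weights to zero until both graphs are forests. From here on, $\cA$, $g$ and $\cL$ refer to these forests.
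\item {\bf Step 2.} Fix $\alpha_x,\alpha_y\ge0$ and a starting point $(\bZ^1,\bG^1)$. For $k=2,3,\dots$, compute
\begin{subequations}\label{eq:alg}
\begin{align}
\bR^k&\in\arg\min_{\bR}\;\cL(\bR,\bZ^{k-1},\bG^{k-1}),\label{eq:R}\\
\bX^k&=\arg\min_{\bX}\;\cL(\bR^k,\bX,\bY^{k-1},\bG^{k-1})+\frac{\alpha_x}{2}\|\bX-\bX^{k-1}\|^2,\label{eq:X}\\
\bY^k&=\arg\min_{\bY}\;\cL(\bR^k,\bX^k,\bY,\bG^{k-1})+\frac{\alpha_y}{2}\|\bY-\bY^{k-1}\|^2,\label{eq:Y}\\
\bG^k&=\bG^{k-1}+\eta(\bR^k-\cA\bZ^k).\label{eq:dual}
\end{align}
\end{subequations}
\end{enumerate}
Update~\eqref{eq:R} separates into the $\mathbf{P}$- and $\mathbf{Q}$-updates of~\cite{JTXC}. The algorithm never reads $\bR^1$, so we put $\bR^1=\cA\bZ^1$.

\subsection{The Inexact Solver}

The subproblems \eqref{eq:X} and \eqref{eq:Y} are linear systems, which LLFMC solves approximately by conjugate gradients. Their residuals are the gradients
\begin{equation}\label{eq:res}
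\begin{aligned}
\bT_x^k&=\nabla_{\bX}\cL(\bR^k,\bX^k,\bY^{k-1},\bG^{k-1})+\alpha_x\Delta\bX^k,\\
\bT_y^k&=\nabla_{\bY}\cL(\bR^k,\bX^k,\bY^{k},\bG^{k-1})+\alpha_y\Delta\bY^k .
\end{aligned}
\end{equation}
A \emph{run} is any sequence $\{\bU^k\}$ that satisfies \eqref{eq:R}, \eqref{eq:dual} and, for some constant $c>0$,
\begin{align}\label{eq:stop}
\|(\bT_x^k,\bT_y^k)\|\le\tau_k,\qquad \tau_k=c\,k^{-1.2}.
\end{align}
The stopping rule of~\cite{JTXC} gives \eqref{eq:stop} with $c=10^3\sqrt{d(n+m)}$. The exact algorithm satisfies \eqref{eq:stop} for every $c>0$.

\subsection{Convergence Guarantees}

The second hypothesis of~\cite{JTXC} is that the factors stay bounded.

\begin{assumption}\label{as:b}
There is $\rho>0$ such that $\|\bZ^k\|\le\rho$ for all $k$.
\end{assumption}

The following statement contains Theorems~1 and~2 of~\cite{JTXC}. It is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
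Let Assumption~\ref{as:p} hold. For each $\rho$ there is $\eta_1$, depending only on $\rho,f,\cA,\alpha_x,\alpha_y$, such that every run with $\eta\ge\eta_1$ that satisfies Assumption~\ref{as:b} with this $\rho$ has the following properties.
\begin{enumerate}
\item[(a)] We have $\sum_k\|\Delta\bU^k\|^2<\infty$ and $\min_{2\le j\le k}\|\Delta\bU^j\|^2=o(1/k)$. The run is bounded, and its cluster points are stationary points of $\cL$.
\item[(b)] If $p(\cdot,\gamma_X)$ and $p(\cdot,\gamma_Y)$ are semi-algebraic, then $\sum_k\|\Delta\bU^k\|<\infty$, $\min_{2\le j\le k}\|\Delta\bU^j\|=o(1/k)$, and $\bU^k$ converges to a stationary point of $\cL$.
\end{enumerate}
\end{theorem}

As in~\cite{JTXC}, the threshold $\eta_1$ depends on a bound for the run, while the run depends on $\eta$. The next result, proved in Appendix~\ref{app:bounded}, removes this circularity together with Assumption~\ref{as:b}. A first-exit argument of the same kind is used in~\cite{LYCM} for a different ADMM, whose smooth term has a globally Lipschitz gradient.

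\begin{prop}\label{pr:bounded}
Let Assumption~\ref{as:p} hold, and fix $(\bZ^1,\bG^1)$ and $\{\tau_k\}$. There are $\rho$ and $\eta_2$ such that every run with $\eta\ge\eta_2$ satisfies $\|\bZ^k\|\le\rho$ for all $k$, and the conclusions of Theorem~\ref{th:main} hold for it.
\end{prop}

The particular tolerance in \eqref{eq:stop} can also be relaxed, as shown in Appendix~\ref{app:tol}.

\begin{prop}\label{pr:tol}
Theorem~\ref{th:main}(a) and the bound in Proposition~\ref{pr:bounded} hold for every positive square-summable sequence $\{\tau_k\}$. Theorem~\ref{th:main}(b) holds for every positive, non-increasing and summable sequence $\{\tau_k\}$.
\end{prop}

For example, $\tau_k=1/(k\log^2k)$ is allowed. This sequence fails the condition used in~\cite{SJCZ,HL}, namely that $\sum_k(\sum_{j\ge k}\tau_j^2)^\theta<\infty$ for some $\theta\in(0,1)$.

\begin{Remark}
Theorem~2 of~\cite{JTXC} is stated for the algorithm with the stopping rule \eqref{eq:stop}, and Theorem~\ref{th:main} proves it in full. A comment after that theorem asserts that summable residuals alone would suffice. Proposition~\ref{pr:tol} confirms this for part~(a). For part~(b) it does so only when the residuals have a non-increasing summable upper bound, and we make no claim otherwise. The argument in~\cite{JTXC} does not appear to settle the remaining case, since it reuses a K\L{} step derived for decreasing Lyapunov values, and residuals can make those values increase.
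\end{Remark}

\section{Statistical Properties}\label{sec:stat}

This section is independent of Section~\ref{sec:algorithm}.

\subsection{Subgroup-based Model}

We use the model of~\cite{JTXC}. Let $\bM^*=\bX^*\bY^{*T}$ with $\|\bX^*\|_\infty\le C_x$, $\|\bY^*\|_\infty\le C_y$ and $\|\bM^*\|_\infty\le C_m$. The data matrix is $\bM=\bM^*+\mathbf{N}$, where $\mathbf{N}$ has independent $\mathcal{N}(0,\sigma^2)$ entries. Each index lies in $\Omega$ with probability $q=s/(nm)$, where $1\le s<nm$, independently of the other indices and of $\mathbf{N}$.

A subgroup is a maximal set of identical rows of a factor. Let $\kappa(\bX,\bY)$ be the total number of subgroups of $\bX$ and $\bY$, and let $\kappa^*=\kappa(\bX^*,\bY^*)$.

\subsection{Estimation Error Bound}

Put $n_0=\max(n,m)$ and $K=2^{\lceil\mu\log_2n_0\rceil}$, where $\mu>1$. A \emph{candidate} is a pair $(\bX,\bY)$ such that the entries of $\bX$ lie in the grid $\{-C_x+2C_xi/K:\ i=0,\dots,K-1\}$, the entries of $\bY$ lie in the corresponding grid for $C_y$, and $\|\bX\bY^T\|_\infty\le C_m$. The estimator is $\widehat\bM=\widehat\bX\widehat\bY^T$, where $(\widehat\bX,\widehat\bY)$ minimizes
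\[
\|\Psi_\Omega(\bM-\bX\bY^T)\|^2+\lambda\,\kappa(\bX,\bY)
\]
over all candidates. The following bound is proved in Appendix~\ref{app:stat}.

\begin{theorem}\label{th:stat}
Let $\lambda\ge8\mu d(\sigma^2+4C_m^2/3)\log n_0$ and $\delta=4dC_xC_y/K$. Then
\begin{align}\label{eq:stat}
\frac{\mathbb{E}\|\widehat\bM-\bM^*\|^2}{nm}\le\frac{3\lambda\kappa^*}{s}+\frac{12(\sigma^2+C_m^2)(n+m+2)\log n_0}{s}+12\min\{\delta,C_m\}^2 .
\end{align}
\end{theorem}

Under the same condition on $\lambda$, the bound in~\cite[Theorem~3]{JTXC} is
\begin{align}\label{eq:old}
\frac{C_1\log s}{s}+\frac{dC_2}{(\mu\log n_0)^2}+(6\lambda+\mu C_3\log n_0)\,\frac{n+m+2+d\kappa^*}{s},
\end{align}
for some positive $C_1,C_2,C_3$ depending on $C_x,C_y,C_m$. This follows from \eqref{eq:stat}. Since $12(\sigma^2+C_m^2)\log n_0\le6\lambda$, the first two terms of \eqref{eq:stat} together are at most the last term of \eqref{eq:old}. Since $K\ge n_0^\mu\ge(\mu\log n_0)^2$, the third term is at most $12\delta C_m\le48dC_xC_yC_m/(\mu\log n_0)^2$.

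\section{Conclusions}\label{sec:conclusions}

The convergence of LLFMC, exact or inexact, follows from one summed descent estimate and the {\L}ojasiewicz inequality for its augmented Lagrangian. Once the solver tolerance is counted as part of the step, no decreasing potential has to be constructed. The same estimates bound the iterates, so the convergence theorem holds from every starting point for all sufficiently large $\eta$.

\begin{thebibliography}{99}

\bibitem{JTXC} K.~Ji, J.~Tan, J.~Xu, and Y.~Chi, ``Learning latent features with pairwise penalties in low-rank matrix completion,'' arXiv:1802.05821.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward--backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol.~137, 2013.

\bibitem{BST} J.~Bolte, S.~Sabach, and M.~Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol.~146, 2014.

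\bibitem{BCN} R.~I. Bo\c{t}, E.~R. Csetnek, and D.-K. Nguyen, ``A proximal minimization algorithm for structured nonconvex and nonsmooth problems,'' arXiv:1805.11056.

\bibitem{SJCZ} T.~Sun, H.~Jiang, L.~Cheng, and W.~Zhu, ``A convergence framework for inexact nonconvex and nonsmooth algorithms and its applications to several iterations,'' arXiv:1709.04072.

\bibitem{HL} Y.~Hu and X.~Liu, ``The convergence properties of infeasible inexact proximal alternating linearized minimization,'' arXiv:2204.06182.

\bibitem{XLP} J.~Xu, G.~Li, and T.~K. Pong, ``Kurdyka--{\L}ojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods,'' arXiv:2610.26263.

\bibitem{LYCM} H.~Lin, J.~Yang, S.~Chen, and S.~Ma, ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172.

\bibitem{BDL} J.~Bolte, A.~Daniilidis, and A.~Lewis, ``The {\L}ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems,'' \emph{SIAM J. Optim.}, vol.~17, 2007.

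\bibitem{LP} G.~Li and T.~K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol.~25, 2015.

\bibitem{HLR} M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, 2016.

\bibitem{WYZ} Y.~Wang, W.~Yin, and J.~Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol.~78, 2019.

\bibitem{FS} E.~Feireisl and F.~Simondon, ``Convergence for semilinear degenerate parabolic equations in several space dimensions,'' \emph{J. Dynam. Differential Equations}, vol.~12, 2000.

\bibitem{HT} S.-Z. Huang and P.~Tak\'a\v{c}, ``Convergence in gradient-like systems which are asymptotically autonomous and analytic,'' \emph{Nonlinear Anal.}, vol.~46, 2001.

\bibitem{Knopp} K.~Knopp, \emph{Theory and Application of Infinite Series}. Dover, 1990.

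\bibitem{Soni} A.~Soni, S.~Jain, J.~Haupt, and S.~Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{AB} H.~Attouch and J.~Bolte, ``On the convergence of the proximal algorithm for nonsmooth functions involving analytic features,'' \emph{Math. Program.}, vol.~116, 2009.

\bibitem{LB} J.~Q. Li and A.~R. Barron, ``Mixture density estimation,'' in \emph{Advances in Neural Information Processing Systems 12}, 2000.

\bibitem{Zhang} T.~Zhang, ``Information-theoretic upper and lower bounds for statistical estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.

\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use the {\L}ojasiewicz inequality in the following form~\cite[Theorem~3.1]{BDL}. \emph{Let $F$ be a continuous semi-algebraic function on a Euclidean space, and let $\bar{\mathbf{u}}$ be a stationary point of $F$. Then there are $r>1$, $C>0$ and an open neighborhood of $\bar{\mathbf{u}}$ on which}
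\begin{align}\label{eq:Loj}
|F(\mathbf{u})-F(\bar{\mathbf{u}})|\le C\|\boldsymbol{\xi}\|^r\qquad\text{for all }\boldsymbol{\xi}\in\partial F(\mathbf{u}).
\end{align}

Define
\[
a_k=\|\Delta\bZ^k\|+\tau_k\quad(k\ge2),\qquad b_k=a_k+a_{k-1}\quad(k\ge3).
\]
Let $L_k=\cL(\bU^k)$, and let $L_k^-=\cL(\bR^k,\bZ^k,\bG^{k-1})$ be the value just before the dual update.

\begin{lemma}[{\bf Multipliers}]\label{le:mult}
For each $\rho$ there is $B>0$, depending only on $\rho,f,\cA,\alpha_x,\alpha_y$, with the following property. If $k\ge2$ and $\|\bZ^j\|\le\rho$ for all $j\le k$, then
\[
\|\cA^*\bG^k-\nabla f(\bZ^k)\|\le Ba_k,\qquad \|\bG^k\|\le B(1+\tau_k),\qquad\text{and, if $k\ge3$,}\quad\|\Delta\bG^k\|\le Bb_k .
\]
\end{lemma}

\begin{proof}
Substituting \eqref{eq:dual} into \eqref{eq:res} gives
\[
\cA^*\bG^k=\big(\nabla_{\bX}f(\bX^k,\bY^{k-1})+\alpha_x\Delta\bX^k-\bT_x^k,\ \ \nabla_{\bY}f(\bZ^k)+\alpha_y\Delta\bY^k-\bT_y^k\big).
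\]
The polynomial map $\nabla f$ is bounded and Lipschitz on the ball of radius $2\rho$. This gives the first bound. The triangle inequality then gives the other two with $\cA^*\bG^k$ and $\cA^*\Delta\bG^k$ in place of $\bG^k$ and $\Delta\bG^k$.

It remains to see that $\cA^*\bG=(\bE_x\mathbf{\Lambda}^T,\bE_y\mathbf{V}^T)$ is injective, since $\cA^*$ can then be dropped at the cost of enlarging $B$. In a non-trivial linear combination of the columns of $\bE_x$ or $\bE_y$, the edges with non-zero coefficients form a forest. The combination is non-zero at any leaf of that forest.
\end{proof}

\begin{lemma}[{\bf One iteration}]\label{le:desc}
Let $c_0=(1+\alpha)^2/\alpha$. For every run and all $k\ge2$,
\[
L_k^-\le L_{k-1}-\frac{\alpha}{4}a_k^2+c_0\tau_k^2,\qquad L_k=L_k^-+\frac1\eta\|\Delta\bG^k\|^2 .
\]
\end{lemma}

\begin{proof}
The equality follows from \eqref{eq:L} and \eqref{eq:dual}. For the inequality, note that update \eqref{eq:R} does not increase $\cL$. Since $\cL$ is $\alpha$-strongly convex in $\bX$, the $\bX$-update changes it by at most $\langle\bT_x^k-\alpha_x\Delta\bX^k,\Delta\bX^k\rangle-\frac\alpha2\|\Delta\bX^k\|^2$, and likewise for $\bY$. With $\|\Delta\bZ^k\|=a_k-\tau_k$ we get
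\[
L_k^--L_{k-1}\le\tau_k(a_k-\tau_k)-\frac\alpha2(a_k-\tau_k)^2\le(1+\alpha)a_k\tau_k-\frac\alpha2a_k^2\le c_0\tau_k^2-\frac\alpha4a_k^2 .\qedhere
\]
\end{proof}

\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:main}:}
Take $\eta_1=32B^2/\alpha$. For $\eta\ge\eta_1$, Lemma~\ref{le:mult} gives
\begin{align}\label{eq:absorb}
\frac1\eta\|\Delta\bG^j\|^2\le\frac{\alpha}{16}(a_j^2+a_{j-1}^2),\qquad j\ge3 .
\end{align}
Below, $C$ denotes constants that may depend on the run but not on $k$. By \eqref{eq:dual}, $\bR^k=\cA\bZ^k+\Delta\bG^k/\eta$. Lemma~\ref{le:mult} therefore shows that $\{\bU^k\}$, and hence $\{L_k\}$, is bounded, and that
\begin{align}\label{eq:steps}
\|\Delta\bU^k\|\le C(b_k+b_{k-1}),\qquad k\ge4 .
\end{align}

\emph{Square summability.} Sum Lemma~\ref{le:desc} over the iterations $k+1,\dots,i$ and use \eqref{eq:absorb}. For $i>k\ge2$ this gives
\begin{align}\label{eq:sum}
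\frac\alpha8\sum_{j=k+1}^{i}a_j^2\le L_k-L_i+\frac{\alpha}{16}a_k^2+c_0\sum_{j>k}\tau_j^2 .
\end{align}
Hence $\sum_ja_j^2<\infty$, and $\sum_k\|\Delta\bU^k\|^2<\infty$ by \eqref{eq:steps}. Inequality \eqref{eq:sum} also gives $\limsup_iL_i\le L_k+o(1)$ as $k\to\infty$, so $L_k$ converges to a limit $L_*$.

\emph{Stationarity.} By \eqref{eq:dual}, the optimality condition of \eqref{eq:R} reads $-\bG^k-\eta\cA\Delta\bZ^k\in\partial g(\bR^k)$. Differentiating \eqref{eq:L}, we find that
\[
\boldsymbol{\xi}^k=\big(\Delta\bG^k-\eta\cA\Delta\bZ^k,\ \ \nabla f(\bZ^k)-\cA^*\bG^k-\cA^*\Delta\bG^k,\ \ \Delta\bG^k/\eta\big)\in\partial\cL(\bU^k).
\]
By Lemma~\ref{le:mult}, $\|\boldsymbol{\xi}^k\|\le Cb_k\to0$. So every cluster point of the run is stationary, and $\cL=L_*$ there.

\emph{Finite length.} Now let the penalties be semi-algebraic, so that $\cL$ is semi-algebraic. For $k\ge3$ put $S_k=\sum_{j\ge k}b_j^2>0$. We have $S_k\le4b_k^2+4\sum_{j>k}a_j^2$, so letting $i\to\infty$ in \eqref{eq:sum} proves \eqref{eq:tail}:
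\[
S_k\le C\Big(|L_k-L_*|+b_k^2+\sum_{j\ge k}\tau_j^2\Big).
\]
As in~\cite{AB}, cover the compact set of cluster points by finitely many neighborhoods on which \eqref{eq:Loj} holds for $\cL$. Their union contains $\bU^k$ for all large $k$. Let $r>1$ be the minimum of their exponents and $7/6$. Since $\{b_k\}$ is bounded,
\begin{align}\label{eq:gap}
|L_k-L_*|+b_k^2\le Cb_k^r
\end{align}
for all large $k$. Since $b_k>0$, this holds for all $k\ge3$ after enlarging $C$. Since $b_k\ge\tau_k=ck^{-1.2}$, we also have
\begin{align}\label{eq:tau}
\sum_{j\ge k}\tau_j^2\le Ck^{-1.4}\le Cb_k^{7/6}\le Cb_k^r .
\end{align}
Thus $S_k\le Cb_k^r$, and therefore
\begin{align}\label{eq:dini}
b_k=\frac{S_k-S_{k+1}}{b_k}\le C\,\frac{S_k-S_{k+1}}{S_k^{1/r}}\le C\int_{S_{k+1}}^{S_k}x^{-1/r}\,dx .
\end{align}
These integrals add up to $\int_0^{S_3}x^{-1/r}\,dx$, which is finite because $r>1$. By \eqref{eq:steps}, $\sum_k\|\Delta\bU^k\|<\infty$. So $\bU^k$ converges, and its limit, being a cluster point, is stationary.

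\emph{Rates.} If $h_j\ge0$ and $\sum_jh_j<\infty$, then $\frac k2\min_{2\le j\le k}h_j\le\sum_{j>k/2}h_j\to0$. Apply this to $h_j=\|\Delta\bU^j\|^2$ for (a) and to $h_j=\|\Delta\bU^j\|$ for (b). \hfill$\square$

\section{Proof of Proposition~\ref{pr:bounded}}\label{app:bounded}

Since $\bR^1=\cA\bZ^1$, the value $L_1=f(\bZ^1)+g(\cA\bZ^1)$ does not depend on $\eta$. Define $\rho$ by
\[
\frac\alpha2\rho^2=L_1+c_0\sum_{j\ge2}\tau_j^2+1,
\]
so that $\|\bZ^1\|\le\rho$. Take $B$ from Lemma~\ref{le:mult}, and set
\[
B_1=\max\Big\{\|\bG^1\|,\ B\big(1+\sup_j\tau_j\big)\Big\},\qquad \eta_2=\max\{32B^2/\alpha,\ 5B_1^2\}.
\]
Let $\eta\ge\eta_2$ and $k\ge2$, and suppose that $\|\bZ^j\|\le\rho$ for all $j<k$. By Lemma~\ref{le:mult}, $\|\bG^j\|\le B_1$ for $j<k$, and \eqref{eq:absorb} holds for $3\le j<k$. Summing Lemma~\ref{le:desc} gives
\[
L_k^-\le L_1+\sum_{j=2}^k\Big(c_0\tau_j^2-\frac\alpha4a_j^2\Big)+\frac1\eta\sum_{j=2}^{k-1}\|\Delta\bG^j\|^2\le\frac\alpha2\rho^2-1+\frac{4B_1^2}{\eta}.
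\]
Here the multiplier term with $j=2$, if present, is at most $4B_1^2/\eta$, and the others are absorbed by \eqref{eq:absorb}. On the other hand, completing the square in \eqref{eq:L} and using $g\ge0$ gives
\[
L_k^-\ge\frac\alpha2\|\bZ^k\|^2-\frac{B_1^2}{2\eta}.
\]
Since $\eta\ge5B_1^2$, we get $\|\bZ^k\|\le\rho$. By induction this holds for all $k$. As $\eta_2\ge\eta_1$, Theorem~\ref{th:main} applies. \hfill$\square$

\section{Proof of Proposition~\ref{pr:tol}}\label{app:tol}

Apart from \eqref{eq:tau}, the two preceding proofs use only that $\{\tau_k\}$ is positive and square summable. This proves the first claim.

For the second, \eqref{eq:tail} and \eqref{eq:gap} give a constant $C_0$ with $S_k\le C_0\max\{b_k^r,\sum_{j\ge k}\tau_j^2\}$ for all $k\ge3$. Let $J$ be the set of $k\ge3$ such that $S_k\le C_0\sum_{j\ge k}\tau_j^2$. Inequality \eqref{eq:dini} holds for $k\notin J$, so $\sum_{k\notin J}b_k<\infty$.

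For any $k\ge3$, considering the least element of $J$ that is at least $k$, if there is one, gives
\[
\sum_{j\in J,\ j\ge k}b_j^2\le C_0\sum_{j\ge k}\tau_j^2 .
\]
Multiply this by $1/\tau_3$ for $k=3$ and by $1/\tau_k-1/\tau_{k-1}\ge0$ for $k>3$, and sum over $k$. Since $b_j\ge\tau_j$, we obtain
\[
\sum_{j\in J}b_j\le\sum_{j\in J}\frac{b_j^2}{\tau_j}\le C_0\sum_{j\ge3}\tau_j<\infty .
\]
So $\sum_kb_k<\infty$, and the proof ends as in Appendix~\ref{app:main}. \hfill$\square$

\section{Proof of Theorem~\ref{th:stat}}\label{app:stat}

We apply the exponential-moment method for penalized estimators~\cite{LB,Zhang} directly to the squared loss.

\emph{One candidate.} For a fixed candidate put $\bD=\bX\bY^T-\bM^*$, so that $\|\bD\|_\infty\le2C_m$, and let
\[
G(\bX,\bY)=\|\Psi_\Omega(\mathbf{N})\|^2-\|\Psi_\Omega(\bM-\bX\bY^T)\|^2=\sum_{(i,j)\in\Omega}\big(2N_{ij}D_{ij}-D_{ij}^2\big).
\]
Then $\mathbb{E}G=-q\|\bD\|^2$. Take $t=1/(4\sigma^2+4C_m^2)$, so that $t-2t^2\sigma^2\ge t/2$ and $tD_{ij}^2/2\le1/2$. For $0\le x\le1/2$ we have $1-e^{-x}\ge x/(1+x)\ge2x/3$. By independence,
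\begin{align}\label{eq:mgf}
\mathbb{E}e^{tG}=\prod_{i,j}\Big(1-q+qe^{-(t-2t^2\sigma^2)D_{ij}^2}\Big)\le\prod_{i,j}\Big(1-\frac{qtD_{ij}^2}{3}\Big)\le e^{-qt\|\bD\|^2/3}.
\end{align}

\emph{All candidates.} Since $K\le2n_0^\mu\le n_0^{2\mu}$, we have $t\lambda\ge2\mu d\log n_0\ge d\log K$. For $1\le\ell\le n$, at most $n^nK^{d\ell}$ grid matrices $\bX$ have exactly $\ell$ distinct rows, and similarly for $\bY$. Hence the sum of $e^{-t\lambda\kappa}$ over all candidates is at most $n^{n+1}m^{m+1}\le n_0^{n+m+2}$. Put $W=G+q\|\bD\|^2/3-\lambda\kappa$. Jensen's inequality and \eqref{eq:mgf} give
\begin{align}\label{eq:jensen}
t\,\mathbb{E}W(\widehat\bX,\widehat\bY)\le\log\sum_{(\bX,\bY)}\mathbb{E}e^{tW(\bX,\bY)}\le(n+m+2)\log n_0 .
\end{align}

\emph{A candidate near the truth.} Rounding the entries of two factors bounded by $C_x$ and $C_y$ to their grids creates no new subgroups. It changes each entry of their product by at most $\delta$. If $\delta<C_m$, let $(\bX_0,\bY_0)$ be the rounding of $\big((1-\delta/C_m)\bX^*,\bY^*\big)$; the shrinking factor ensures that $\|\bX_0\bY_0^T\|_\infty\le C_m$. If $\delta\ge C_m$, let both factors be zero, which is a grid value because $K$ is even. In both cases $(\bX_0,\bY_0)$ is a candidate with
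\[
\kappa(\bX_0,\bY_0)\le\kappa^*,\qquad\|\bX_0\bY_0^T-\bM^*\|_\infty\le2\min\{\delta,C_m\}.
\]

The estimator maximizes $G-\lambda\kappa$. Comparing it with $(\bX_0,\bY_0)$ and taking expectations gives
\[
\mathbb{E}W(\widehat\bX,\widehat\bY)\ge\frac q3\,\mathbb{E}\|\widehat\bM-\bM^*\|^2-4s\min\{\delta,C_m\}^2-\lambda\kappa^* .
\]
Combining this with \eqref{eq:jensen} and multiplying by $3/s$ yields \eqref{eq:stat}. \hfill$\square$

\end{document}
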